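# An All-or-Nothing Threshold for Nonconvex Robust Synchronization of High-Dimensional Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust synchronization estimates $n$ rotations in $\mathrm{SO}(d)$ from relative rotations, each observed with probability $q$ and replaced by a uniform outlier with probability $1-p$. Liu, Deng, Li, Chen and So gave sufficient conditions for the ground truth to be a *sharp global minimizer* of the nonconvex least absolute deviation objective. We determine how far these conditions can be relaxed when $d^2\gg\log n$ and $nq\gg\log^2n$. There is a sharp threshold at $p\sqrt{nq}=\lambda_*$, where $2\lambda_*$ is the ground-state energy of a Gaussian spin glass on $\mathrm{SO}(d)^n$ and $0.748<\lambda_*<0.849$ for large $n$. Above the threshold, the ground truth is a sharp global minimizer. Below it, every global minimizer is *asymptotically uncorrelated* with the ground truth. Local sharpness has the strictly smaller threshold $1/\sqrt2$. Finally, least squares is uninformative for $p\sqrt{nq}<1$, which includes a range where least absolute deviation is exact.

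## 1. Introduction

Recovering rotations from their pairwise ratios is a basic step in structure from motion and cryo-electron microscopy, where many measurements may be outliers [14]. In the standard random model, the unknowns are $X_1^*,\dots,X_n^*\in\mathrm{SO}(d)$. Each edge of an Erdős–Rényi graph $\mathcal G(n,q)$, with edge set $\mathcal E$, independently carries

$$Y_{ij}=Y_{ji}^T=\begin{cases}X_i^{*T}X_j^*&\text{with probability }p,\\ O_{ij}&\text{with probability }1-p,\end{cases}\tag{1}$$

where $O_{ij}$ is uniform on $\mathrm{SO}(d)$.

Wang and Singer [14] proved that a semidefinite relaxation of least absolute deviation is exact when $p$ exceeds a positive constant. Liu, Deng, Li, Chen and So [8] treat the nonconvex problem directly. Their Theorem 1 asserts global identifiability and sharpness for $p>2/(2+\sqrt2)$ and $q\gtrsim\sqrt{\log n/n}$. The dimension enters only through the failure probability $(4d+3)/n$, which raises the question of the true limits when $d$ is large. Later, Liu, Li and So [9] proved local sharpness for $np^2q^2\gtrsim\log n$ and linear convergence of a subgradient method for $np^7q^2\gtrsim\log n$. For additive Gaussian noise, estimation rates appear in [6, 7], and thresholds for fixed groups in [12, 15].

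**Our main results** For $d^2\gg\log n$ and $nq\gg\log^2n$, we find the sharp thresholds for both global identifiability and local sharpness. Both occur at values of $np^2q$ of constant order, and they differ. At the global threshold, the estimator jumps from vanishing correlation to exact recovery. We borrow the term *all-or-nothing* from sparse regression [13].

## 2. Problem Formulation and Preliminaries

Counting each edge once, the problem studied in [8] is

$$\underset{X\in\mathrm{SO}(d)^n}{\text{minimize}}\quad f(X):=\sum_{ij\in\mathcal E}\|X_i^TX_j-Y_{ij}\|_F.\tag{2}$$

Throughout, $d,p,q$ may depend on $n$, and we assume

$$n\to\infty,\qquad d^2/\log n\to\infty,\qquad nq/\log^2n\to\infty.\tag{3}$$

Put $D=nq$ and $\lambda=p\sqrt D$. "With high probability" (w.h.p.) means with probability tending to one, and error terms are uniform in $X$. The letters $c,C$ denote positive constants.

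For $d\times d$ matrices, let $\langle A,B\rangle=\operatorname{tr}(A^TB)/d$ and $|A|=\langle A,A\rangle^{1/2}$. Let $|A|_*$ be the mean singular value, $\|A\|$ the operator norm, and $\operatorname{skew}A=(A-A^T)/2$. We write $\operatorname{avg}$ for an average over all $i$ or all $n^2$ pairs $(i,j)$. A *Gaussian matrix* has independent $N(0,1/d)$ entries.

Define

$$\operatorname{dist}_s(X,X^*)=\min_{R\in\mathrm{SO}(d)}\Big(\sum_i\|X_i-RX_i^*\|_F^s\Big)^{1/s},\qquad \operatorname{ov}(X)=|\operatorname{avg}X_iX_i^{*T}|.$$

The overlap $\operatorname{ov}$ equals one at the ground truth and tends to zero for a random guess. For independent Gaussian matrices $G_{ij}$, set

$$H_0(X)=\frac{\sqrt2}{n^{3/2}}\sum_{i,j=1}^n\langle G_{ij},X_i^TX_j\rangle,\qquad \lambda_*=\frac12\,\mathbb E\max_{X\in\mathrm{SO}(d)^n}H_0(X).$$

The number $\lambda_*$ depends only on $n$ and $d$. We use four standard facts.

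**(F1)** A function of independent uniform rotations or Gaussian matrices that is $L$-Lipschitz for $(\sum|\cdot|^2)^{1/2}$ deviates from its mean by more than $u$ with probability at most $2e^{-cd^2u^2/L^2}$. For rotations, see [11, Theorem 5.17].

**(F2)** Let $\Pi$ be the nearest-point projection onto $\mathrm{SO}(d)$. Then $(1-2/d)|A|_*\le\langle A,\Pi(A)\rangle\le|A|_*$. For Gaussian $G$, symmetry shows that $\Pi(G)$ is uniform and $\mathbb E[G\mid\Pi(G)]=\gamma_d\Pi(G)$. The quarter-circle law gives $\gamma_d\to8/(3\pi)$.

**(F3)** Consider a symmetric $N\times N$ matrix with independent centered normal entries on and above the diagonal. If the variances are at most $v_0$ and their row sums are at most $v$, its expected norm is at most $C(\sqrt v+\sqrt{v_0\log N})$ [2].

**(F4)** With $R=\operatorname{avg}X_i'X_i^T$, we have $\mathbb EH_0(X)H_0(X')=2|R|^2/(nd^2)$. Since $1-|R|^2\le2(1-\langle R,I\rangle)$, the Sudakov–Fernique inequality gives, for bounded deterministic $h$ and independent Gaussian $G_i$,

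$$\mathbb E\sup_X[H_0(X)+h(X)]\le\mathbb E\sup_X[2\operatorname{avg}\langle G_i,X_i\rangle+h(X)].$$

## 3. Main Results

Our first theorem describes the global minimizers on both sides of the threshold.

**Theorem 1 (all-or-nothing identifiability)** *Assume (1) and (3), and fix $\varepsilon\in(0,1/2)$.*

*(a) If $\lambda\ge\lambda_*+\varepsilon$, then w.h.p. every $X\in\mathrm{SO}(d)^n$ satisfies*

$$f(X)-f(X^*)\ge\frac\varepsilon4\sqrt{nq}\,\operatorname{dist}_1(X,X^*).\tag{4}$$

*(b) If $\lambda\le\lambda_*-\varepsilon$, then w.h.p. every global minimizer of (2) has overlap $o(1)$.*

**Proposition 1 (location of the threshold)** *Under (3),*

$$\frac{9+4\sqrt{14}}{32}-o(1)\le\lambda_*\le\frac8{3\pi}+o(1).$$

*In particular, $0.5609<\lambda_*^2<0.7206$ for large $n$.*

**Remark 1** Since $\operatorname{dist}_1\ge\operatorname{dist}_2$, inequality (4) gives sharpness in the sense of [8], and uniqueness up to a global rotation. Under (3), it suffices that $np^2q\ge0.73$, with no upper bound on $d$. The condition on $nq$ is nearly necessary at this scale, because the inlier graph has mean degree about $\lambda\sqrt{nq}$ and needs degree $\log n$ to be connected.

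Local sharpness appears earlier.

**Theorem 2 (local sharpness)** *Assume (1) and (3), and fix $\varepsilon\in(0,1/2)$.*

*(a) If $\lambda\ge1/\sqrt2+\varepsilon$, then w.h.p. (4) holds whenever $\operatorname{dist}_2(X,X^*)\le c_\varepsilon\sqrt{nd}$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

*(b) If $\lambda\le1/\sqrt2-\varepsilon$, then w.h.p. $X^*$ is not a local minimizer.*

**Proposition 2 (least squares)** *Assume (1), (3) and $\lambda\le1-\varepsilon$ for a fixed $\varepsilon>0$. Then w.h.p. every minimizer of $\sum_{ij\in\mathcal E}\|X_i^TX_j-Y_{ij}\|_F^2$ over $\mathrm{SO}(d)^n$ has overlap $o(1)$.*

**Remark 2** At $np^2q=0.55$, the objective is sharp on a ball around the truth whose radius is a fixed fraction of the diameter, yet every global minimizer is uninformative. At $np^2q=0.8$, problem (2) is exact while least squares is uninformative.

**Remark 3** These are thresholds of the formulations, not information-theoretic limits. They do not cover fixed $d$, and we give no algorithm that attains them. We do not prove that $\lambda_*$ converges.

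## 4. Local Analysis

Replacing $X_i$ by $X_iX_i^{*T}$, we may assume $X_i^*=I$. Turning an outlier into an inlier cannot decrease $f(X)-f(X^*)$, by the triangle inequality. By coupling, we may therefore assume $\lambda\le2$, so that $p\to0$.

Let $\mathcal A,\mathcal B$ denote the inlier and outlier graphs, and also their adjacency matrices. The scalar and matrix Bernstein inequalities, with $\log n=o(\sqrt D)$, show that w.h.p.:

- all degrees in $\mathcal B$ are $(1+o(1))D$;
- $\|\mathcal B-q\mathbf{11}^T\|=o(D)$ and $\|\mathcal A-pq\mathbf{11}^T\|=o(\sqrt D)$;
- every cut $(S,S^c)$ contains $(\lambda+o(1))\sqrt D\,|S||S^c|/n$ edges of $\mathcal A$.

We condition on such graphs. Let $\mathbf O$ be the symmetric block matrix of outliers, with zero blocks off $\mathcal B$. By (F2) and Jensen's inequality, its expected norm is at most $1/\gamma_d$ times that of its Gaussian analogue. So (F3) and (F1) give

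$$\|\mathbf O\|\le C\sqrt D\quad\text{in expectation and w.h.p.}\tag{5}$$

Put $Q_{ij}=\langle X_i,X_j\rangle$ and $x_{ij}(X)=\langle O_{ij},X_i^TX_j\rangle$. Define

$$\sigma(X)=\operatorname{avg}\sqrt{1-Q_{ij}},\qquad H(X)=\frac2{n\sqrt D}\sum_{ij\in\mathcal B}x_{ij}(X),\qquad \hat f(X)=\frac{4(f(X)-f(X^*))}{n\sqrt{2dD}}.$$

These are invariant under a global rotation. Since $\sqrt{1-Q_{ij}}=|X_i-X_j|/\sqrt2$, we can rotate a suitable $X_j$ to $I$ and assume

$$\operatorname{avg}|X_i-I|\le\sqrt2\,\sigma(X).\tag{6}$$

In particular, $\hat f(X)\ge\varepsilon\sigma(X)$ implies (4).

**Lemma 1 (linearization)** *W.h.p., for all $X$,*

$$\hat f(X)=(2\lambda+o(1))\sigma(X)-H(X)+H(X^*).$$

*Proof.* A finite Euclidean metric is a nonnegative combination of cut metrics. Hence the inliers contribute $(2\lambda+o(1))\sigma$ to $\hat f$.

An outlier has loss $\sqrt{2d}\sqrt{1-x_{ij}}$. Let $\varrho(x)=1-x/2-\sqrt{1-x}$. Write $X_i=e^{\Omega_i}$ with $\Omega_i$ skew and $\omega_i:=|\Omega_i|\le\frac\pi2|X_i-I|\le\pi$. By (6), it suffices to prove, for all skew $\Omega$ with $\max\omega_i\le\pi$, that

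$$Z(\Omega):=\sum_{\mathcal B}\big[\varrho(x_{ij}(e^\Omega))-\varrho(x_{ij}(X^*))\big]=o(\sqrt D)\sum_i\omega_i.\tag{7}$$

Take an $n^{-3}$-net $\mathcal N\ni0$ of the skew matrices with $|\cdot|\le\pi$, with $\log|\mathcal N|\le Cd^2\log n$. Suppose $\Omega,\Omega'\in\mathcal N^n$ vanish outside a set $T$, and let $\omega=\max_i|\Omega_i-\Omega_i'|$. For the corresponding values $x,x'$ on an edge,

$$|\varrho(x)-\varrho(x')|\le C(|x|+|x'|)|x-x'|+C\omega(x^2+x'^2).$$

The first term suffices when $x,x'\le1/2$. Otherwise the second does, since the loss is Lipschitz in $\Omega$. By (F1), this centered difference has subexponential norm at most $C\omega/d^2$. At most $2D|T|$ edges contribute. Bernstein's inequality and a union bound over $T,\Omega,\Omega'$ give

$$|Z(\Omega)-Z(\Omega')|\le C\omega|T|\big(\sqrt{D\log n}/d+\log n\big)=o(\sqrt D)\,\omega|T|.$$

Apply this to the successive restrictions of $\Omega$ to $T_l=\{i:\omega_i>2^{-l}\}$, $l\ge-2$. Since $\sum_l2^{1-l}|T_l|\le4\sum_i\omega_i$, we obtain (7) on $\mathcal N^n$. Rounding to the net changes $Z$ by $O(1/n)$, so (7) holds whenever $\max\omega_i\ge1/n$.

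Finally, w.h.p. all $|x_{ij}(X^*)|\le1/2$. For $\max\omega_i\le1/n$, Taylor expansion and the bound $|e^{\Omega_i}-I-\Omega_i|_*\le\omega_i^2/2$ show that $Z$ is within $O(\sum\omega_i)$ of a linear function of $\Omega$. By scaling, the case $\max\omega_i=1/n$ implies (7) at all smaller scales. ∎

Set $S_i=D^{-1/2}\sum_{j:ij\in\mathcal B}O_{ji}$ and $K_i=\operatorname{skew}S_i$. Then $\sum K_i=0$, and (F2) gives $\mathbb E\|S_i\|\le C$. Computing second moments and using (F1) with $d^2\gg\log n$, we obtain w.h.p., for all $i\ne j$,

$$|S_i|=1+o(1),\qquad|K_i|^2=\tfrac12+o(1),\qquad|K_i-K_j|=1+o(1).\tag{8}$$

**Lemma 2 (energy near the truth)** *For each $\varepsilon>0$ there is $\sigma_0>0$ such that w.h.p. $H(X)-H(X^*)\le(\sqrt2+\varepsilon)\sigma(X)$ whenever $\sigma(X)\le\sigma_0$.*

*Proof.* Assume (6), and put $\Delta_i=X_i-I$ and $e=\operatorname{avg}|\Delta_i|$. For a small $\eta>0$, let $T=\{i:|\Delta_i|>\eta\}$ and $\theta=|T|/n\le e/\eta$. Extending $H$ as a quadratic form,

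$$H(X)-H(X^*)=2\operatorname{avg}\langle S_i,\Delta_i\rangle+H(\Delta).$$

*Linear term.* Let $F_i=S_i$ on $T$ and $F_i=K_i$ off $T$. By (8), $(1+o(1))|\Delta_i-\Delta_j|$ is at least $\langle K_i-K_j,\Delta_i-\Delta_j\rangle$ for $i,j\notin T$. It is also at least $\langle S_i,\Delta_i-\Delta_j\rangle$ for $i\in T$, $j\notin T$. Summing over these pairs gives

$$(n-|T|)\sum_i\langle F_i,\Delta_i\rangle-\Big\langle\sum_iF_i,\sum_{j\notin T}\Delta_j\Big\rangle\le(1+o(1))\frac{n^2\sigma}{\sqrt2}.$$

As $|\sum F_i|\le2|T|$, we get $2\operatorname{avg}\langle F_i,\Delta_i\rangle\le(\sqrt2+C\theta+o(1))\sigma$ for $\theta\le1/2$.

The symmetric part of $\Delta_i$ is $-\Delta_i^T\Delta_i/2$. By (F1), w.h.p. for all $i$,

$$\sup\{\langle S_i,P\rangle:|P|_*\le\eta,\ |P|\le2\}\le C\eta+o(1).$$

Taking $P=-\Delta_i^T\Delta_i/|\Delta_i|$ for $i\notin T$ shows that replacing $F_i$ by $S_i$ adds at most $(C\eta+o(1))e$.

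*Quadratic term.* By (5), the edges not contained in $T$ contribute at most

$$C\big(\operatorname{avg}\mathbf 1_{i\notin T}|\Delta_i|^2\big)^{1/2}\big(\operatorname{avg}|\Delta_i|^2\big)^{1/2}\le C\sqrt\eta\,e.$$

The number of outlier edges inside $T$ is $m_T\le(\theta+o(1))D|T|$. Consider the bilinear form $\sum\langle O_{ij},U_i^TV_j\rangle$ over these edges, with $\|U_i\|,\|V_j\|\le1$. Each argument has a $1/4$-net of size $9^{|T|d^2}$. By (F1) and a union bound, the form is at most $C\sqrt{m_T|T|}$, simultaneously for all $T$. These edges therefore contribute at most $C(e/\eta)\sqrt{\theta+o(1)}$.

Choose $\eta$ small, and then $\sigma_0$ small. ∎

**Proof of Theorem 2.** Part (a) follows from Lemma 1, Lemma 2 with $\varepsilon/2$, and the bound $\sigma\le\sqrt2\operatorname{dist}_2/\sqrt{nd}$.

For (b), take $X_i(t)=e^{tK_i}$. By (8), the right derivatives of $\sigma$ and $H$ at zero are $1/\sqrt2+o(1)$ and $1+o(1)$. Lemma 1 then gives $\hat f(X(t))<0$ for all small $t>0$. ∎

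## 5. The Gaussian Energy

We first show that $H$ can be replaced by $H_0$. The integration by parts below also underlies Stein's method for Haar matrices [10].

**Lemma 3 (universality)** *Let $h$ be deterministic and $O(1)$-Lipschitz for $\max_i|X_i-X_i'|$. Then w.h.p. $\max(H+h)=\mathbb E\max(H_0+h)+o(1)$.*

*Proof.* By (F1), it suffices to compare expectations. By (5) and its Gaussian analogue, restricting to an $\eta$-net of logarithmic size $C_\eta nd^2$ costs $O(\eta)$. On this net, put

$$\varphi(t)=\beta^{-1}\mathbb E\log\sum_Xe^{\beta(\sqrt tH+\sqrt{1-t}H_0+h)(X)},\qquad\beta=Lnd^2.$$

The endpoints of $\varphi$ approximate the two expected maxima within $C_\eta/L$.

Linear functions on $\mathrm{SO}(d)$ are Laplace eigenfunctions with eigenvalue $-(d-1)/2$ for the Frobenius metric. Integration by parts on the group and in Gaussian space therefore gives $|\varphi'|\le\beta\,\mathbb E\max_{X,X'}|\kappa-\kappa_0|$. Here $\kappa_0$ is the covariance in (F4) and, with $A_{ij}=X_i^TX_j$ and $A'_{ij}=X_i'^TX_j'$,

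$$\kappa(X,X')=\frac4{n^2Dd(d-1)}\sum_{\mathcal B}\big[\langle A_{ij},A'_{ij}\rangle-\langle A_{ij}^TO_{ij},O_{ij}^TA'_{ij}\rangle\big].$$

Since $\langle A_{ij},A'_{ij}\rangle=\langle X_i'X_i^T,X_j'X_j^T\rangle$, the spectral bound on $\mathcal B$ makes the first sum $\frac12nD(|R|^2+o(1))$. The second sum has mean $O(nD/d)$ and is $O(\sqrt{nD})$-Lipschitz. By (F1), its expected maximal deviation over the net is $O_\eta(n\sqrt D)$. Thus $|\varphi'|\le L\cdot o(1)$. Let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. ∎

Next we show that a weak attraction between the $X_i$ does not raise the ground-state energy. This needs a sub-Gaussian bound with the sharp constant.

**Lemma 4** *For uniform $O\in\mathrm{SO}(d)$ and any $M$, we have $\mathbb Ee^{\sqrt d\operatorname{tr}(M^TO)}\le e^{\|M\|_F^2/2+\|M\|_F}$.*

*Proof.* We may take $M$ diagonal with $|M_{dd}|\le\|M\|_F/\sqrt d$. It then suffices to show that $\Phi(m):=\mathbb E\exp(\sum_{k<d}m_kO_{kk})\le e^{\|m\|_2^2/(2d)}$.

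Fix $c>1/d$. The function $\log\Phi(m)-c\|m\|_2^2/2$ attains its maximum. Suppose a maximizer has support $S\ne\emptyset$, and let $\mathbb E_m$ be the exponentially tilted expectation. Stationarity gives $\mathbb E_mO_{kk}=cm_k$. Differentiating the invariance of Haar measure under rotations of rows $k$ and $d$ gives $\mathbb E_mO_{kk}=m_k\mathbb E_mO_{dk}^2$. Hence $v=(O_{dk})_{k\in S}$ satisfies

$$\mathbb E_m\|v\|_2^2=c|S|>|S|/d=\mathbb E\|v\|_2^2.\tag{9}$$

The first $d-1$ rows of the columns in $S$ have the form $V(I-uu^T)+\tau Vuu^T$, where $u=v/\|v\|_2$ and $\tau=(1-\|v\|_2^2)^{1/2}$. Here $V$ is a uniform orthonormal frame, and $V,u,\tau$ are independent. The tilt averaged over $V,u$ is convex in $\tau$. It is also even, by the substitution $V\mapsto V(I-2uu^T)$. So it is nonincreasing in $\|v\|_2$, and Chebyshev's covariance inequality contradicts (9).

The maximum is therefore attained at zero. Let $c\downarrow1/d$. ∎

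The next proof combines the sub-Gaussian second moment method of [12] with planting [1]. For the Ising model with constant attraction, see [4].

**Lemma 5 (weak attraction)** *Fix $\eta\in(0,1)$. For large $n$ and each deterministic symmetric $J$ with $\operatorname{avg}J_{ij}^4\le1$, with probability at least $1-e^{-c_\eta nd^2}$,*

$$\max_X[H_0(X)+\operatorname{avg}J_{ij}Q_{ij}]\le2\lambda_*+2\eta.$$

*Proof.* Replace $J$ by $(1-\eta)J$, which changes the maximum by at most $\eta$. Draw independent uniform rotations $U_i$ and shift each $G_{ij}$ by $J_{ij}U_i^TU_j/\sqrt{2n}$. The substitution $X_i\mapsto X_iU_i$ shows that, under this planted law, $\max H_0$ is distributed as the maximum in the statement.

Let $\Lambda$ be the likelihood ratio of the planted law, and let $N_{ij}=J_{ij}^2/n$. Then $\|N\|_F\le(1-\eta)^2$ and

$$\mathbb E\Lambda^2=\mathbb E\exp\big(\tfrac12u^T(N\otimes I)u\big),$$

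where $u$ lists the entries of $n$ independent uniform rotations, multiplied by $\sqrt d$. Replace $N$ by its positive semidefinite part $N_+$. The right side is then at most $\mathbb Ee^{g^Tu}$, with $g$ centered normal of covariance $N_+\otimes I$. Lemma 4 gives

$$\mathbb E\Lambda^2\le e^{n/(2\eta)}\det\big(I-(1+\eta)N_+\big)^{-d^2/2}=e^{o(nd^2)},$$

because $(1+\eta)\|N_+\|\le1-\eta$ and $\operatorname{tr}N_+\le\sqrt n$. Under the original law, (F1) bounds $\mathbb P(\max H_0>2\lambda_*+\eta)$ by $2e^{-c\eta^2nd^2}$. Cauchy–Schwarz finishes the proof. ∎

We also need an estimate for a single rotation.

**Lemma 6** *For Gaussian $G$ and fixed $t\ge0$, we have $\sup_{|M|=1}\mathbb E|M+tG|_*\le1+t^2/4+o(1)$. Moreover, $\mathbb E|I+G|_*\to5/4$.*

*Proof.* Assume $t>0$. Pass to a subsequence along which the spectral distribution of $MM^T$ converges to some $\mu$, whose mean is at most one. By Dozier and Silverstein [5], the spectral distribution of $(M+tG)(M+tG)^T$ converges to a law $\nu$. Their equation, evaluated at $-s^2<0$, reads

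$$g(s):=\int\frac{s\,d\nu(x)}{x+s^2}=\int\frac{w\,d\mu(x)}{x+w^2},\qquad w=s+t^2g(s).$$

By uniform integrability, $\mathbb E|M+tG|_*\to\int\sqrt x\,d\nu=\frac2\pi\int_0^\infty(1-sg(s))\,ds$.

Put $g_0(w)=w/(1+w^2)$, $s_0(w)=w-t^2g_0(w)$ and $w_0=\sqrt{(t^2-1)_+}$. The function $s_0$ is nonpositive on $[0,w_0]$ and increases from zero on $[w_0,\infty)$. Jensen's inequality gives $g\ge g_0(w)$, that is, $s_0(w)\ge s$. Hence $g=(w-s)/t^2\ge g_0(s_0^{-1}(s))$, and the limit is at most

$$\frac2\pi\int_{w_0}^\infty(1-s_0g_0)s_0'\,dw.$$

The integrand equals $\big((1+w^2)^{-1}+t^2g_0^2\big)(1-t^2g_0')$, and its integral over $[0,\infty)$ is $\pi/2+\pi t^2/8$. Two integrations by parts show that its integral over $[0,w_0]$ is $\frac23\int_0^{w_0}w(w_0^2-w^2)g_0^3\,dw\ge0$. This proves the bound. For $M=I$ and $t=1$, every step is an equality. ∎

**Proof of Proposition 1.** The upper bound follows from (F4) and (F2). For the lower bound, Lemma 5 with $J_{ij}=1$ and (F1) give

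$$\mathbb E\max_X[H_0(X)+\operatorname{ov}(X)^2]\le2\lambda_*+o(1).\tag{10}$$

We construct $X$ with overlap near $3/4$ and energy near $\sqrt{14}/4$.

*One rotation.* Let $Z=\Pi(I+G)$, $r=\mathbb E\langle I,Z\rangle$ and $\psi=\mathbb E\langle G,Z\rangle$. By Lemma 6 and (F2), $r+t\psi\le1+t^2/4+o(1)$, with asymptotic equality at $t=1$. Thus $\psi\to1/2$ and $r\to3/4$.

Symmetry gives $\mathbb E\Pi(R+G)=rR$ for $R\in\mathrm{SO}(d)$. Differentiating the Gaussian density at $R=I$ gives $d\,\mathbb E[Z\operatorname{tr}(\Omega^TG)]=r\Omega$ for skew $\Omega$. Summing over an orthonormal basis yields $\mathbb E\langle\operatorname{skew}G,Z\rangle=r(d-1)/(2d)\to3/8$. Hence $L(G)=(2G-G^T)/\sqrt5$ satisfies

$$\mathbb E|L(G)|^2\to1,\qquad\mathbb E\langle L(G),Z\rangle\to\sqrt5/4.$$

*Revealing the disorder.* We use Gaussian conditioning as in [3]. Write $H_0(X)=\operatorname{tr}(\mathbf Z^TW\mathbf Z)/(nd)$, where $\mathbf Z\in\mathbb R^{nd\times d}$ stacks the $X_i^T$. Here $W$ belongs to the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/(nd)$.

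Let $V_0$ stack $n$ identity matrices, and fix $k$. For $t=0,\dots,k$, let $P_t$ project onto the columns of $V_0,\dots,V_t$, and set

$$\Gamma_t=(I-P_t)WV_t+P_t\Xi_t,$$

with fresh Gaussian $\Xi_t$. Let $V_{t+1}$ be $\sqrt n$ times the polar factor of $(I-P_t)L(\Gamma_t)$, where $L$ acts blockwise.

Given the past, the compression of $W$ to the complement of $V_0,\dots,V_{t-1}$ is again GOE, and step $t$ reveals only one off-diagonal block of it. So the $\Gamma_t$ are independent Gaussian matrices, and

$$\mathbb E[W\mid\Gamma_0,\dots,\Gamma_k]=\frac1n\sum_{t=0}^k\big[(I-P_t)\Gamma_tV_t^T+V_t\Gamma_t^T(I-P_t)\big].\tag{11}$$

The projection $P_t$ has rank $(t+1)d$ and is independent of $\Gamma_t$. Also $|L(\Gamma_t)^TL(\Gamma_t)/n-I|\to0$ in $L^2$. Consequently $P_t\Gamma_t$, $P_tL(\Gamma_t)$ and $V_{t+1}-L(\Gamma_t)$ have expected squared Frobenius norm $o(nd)$.

*The configuration.* For a unit vector $(c_0,\dots,c_k)$, take $X_i^T=\Pi(I+\sum_tc_t\Gamma_{t,i})$. By conjugation symmetry and the law of large numbers, up to errors that vanish in $L^2$ for $|\cdot|$,

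$$\tfrac1nV_0^T\mathbf Z=\tfrac34I,\qquad\tfrac1nV_{t+1}^T\mathbf Z=\tfrac{\sqrt5}4c_tI,\qquad\tfrac1n\Gamma_t^T\mathbf Z=\tfrac12c_tI.$$

Thus $\mathbb E\operatorname{ov}(X)^2\to9/16$, and (11) gives

$$\mathbb EH_0(X)\to\tfrac34c_0+\tfrac{\sqrt5}4\sum_{t=1}^kc_{t-1}c_t.$$

With $c_t\propto(5/14)^{t/2}$, this tends to $\sqrt{14}/4$ as $k\to\infty$. Apply (10). ∎

## 6. Global Analysis

Theorem 1 rests on the inequality $H_0\le2\lambda_*\sigma+o(1)$. It says that partial alignment with the truth does not improve the ratio of outlier gain to inlier cost. Lemma 6 will handle strongly clustered configurations, and Lemma 5 weakly clustered ones. The following scalar inequality shows that the two cases cover everything.

**Lemma 7** *Let $z,z'$ be independent and identically distributed in $[0,1]$, with mean $a>0$. Put $y=1-z$, $y'=1-z'$ and*

$$u=a^{-1}\,\mathbb E\sqrt{z^2+z'^2-z^2z'^2}.$$

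*If $u^2\le1.785$, then $\mathbb E(1+yy')^4\le u^4$.*

*Proof.* Let $b=1-a$ and $v=\operatorname{Var}z\le ab$. Since $(1+x)^4\le1+4x+11x^2$ on $[0,1]$, it suffices to show that

$$P(b,v):=\sqrt{1+4b^2+11(b^2+v)^2}\le u^2.$$

The function $P$ is convex for $b,v\ge0$.

Put $\zeta(z)=(a,\sqrt{1-a^2}\,z)$ and $s=\|\zeta(a)\|_2=a\sqrt{2-a^2}$. Jensen's inequality in $z'$ gives $au\ge\mathbb E\|\zeta(z)\|_2$. Lagrange's identity and $\|\zeta(z)\|_2\le1$ give

$$s\|\zeta(z)\|_2-\zeta(z)\cdot\zeta(a)\ge\frac{a^2(1-a^2)(z-a)^2}{2s}.$$

Taking expectations and using $(au)^2\ge2aus-s^2$, we obtain

$$u^2\ge1+2b-b^2+\ell v,\qquad\ell=(1-a^2)/s.$$

The coefficient $\ell$ increases with $b$ and exceeds $0.76$ at $b=3/8$. Also $\ell\ge1.9b$, because $1.9s\le0.95(3a-a^3)\le1+a$.

Suppose $b\le3/8$. By convexity, we need only compare $P$ with $1+2b-b^2+1.9bv$ at $v=0$ and $v=ab$. At $v=0$,

$$P^2\le1+3b\le(1+2b-b^2)^2.$$

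At $v=ab$, the comparison function is at least $1+2b+3b^2/16$. Its square is at least $1+4b+35b^2/8\ge1+15b^2=P^2$.

Suppose $b\ge3/8$, and let $U=1+2b-b^2+0.76v\le u^2$. The function $U$ is concave and increasing in each variable, and it exceeds $1.785$ at $(3/8,15/64)$ and $(0.54,0)$. Hence $(b,v)$ lies in the triangle formed by these points and $(3/8,0)$. We have $P<1.77<U$ at the first two vertices and $P<1.34<U$ at the third. By convexity, $P\le U$ on the triangle. ∎

**Lemma 8 (key inequality)** *W.h.p., $H_0(X)\le2\lambda_*\sigma(X)+o(1)$ for all $X$.*

*Proof.* Fix $k$. Given $X$, let $V\subset\mathbb R^{d\times d}$ be spanned by the top $k$ eigenvectors of $\operatorname{avg}X_i\otimes X_i$, and let $M_i$ be the projection of $X_i$ onto $V$. Put $\tilde Q_{ij}=\langle M_i,M_j\rangle$ and $\tilde\sigma=\operatorname{avg}(1-\tilde Q_{ij})^{1/2}$. As $Q/n$ is positive semidefinite with trace one,

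$$\operatorname{avg}(Q_{ij}-\tilde Q_{ij})^2\le1/k,\qquad|\sigma-\tilde\sigma|\le k^{-1/4}.\tag{12}$$

Set $r_i=|M_i|$, $z_i=\sqrt{1-r_i}$ and $a=\operatorname{avg}z_i$.

*Case 1: $a\le\lambda_*\tilde\sigma$.* Define

$$\xi_V(G)=\sup\big\{(|M+tG|_*-1-t^2/4)_+:M\in V,\ |M|=1,\ 0\le t\le3\big\}.$$

Lemma 6, (F1) and a net over $(M,t)$ of size independent of $d$ give $\sup_V\mathbb E\xi_V(G)\to0$. The $k$-dimensional subspaces admit $\eta$-nets of size $e^{C_{k,\eta}d^2}$, whereas $\operatorname{avg}\xi_V(G_i)$ is $3/\sqrt n$-Lipschitz. So (F1) gives $\mathbb E\sup_V\operatorname{avg}\xi_V(G_i)\to0$.

For each $i$, choose a unit $M\in V$ with $\langle M,X_i\rangle=r_i$, and take $t=2z_i+\eta$ with $0<\eta\le1$. From $r_i+t\langle G_i,X_i\rangle\le|M+tG_i|_*$ we get

$$\langle G_i,X_i\rangle\le z_i+\eta/4+\xi_V(G_i)/\eta.$$

Apply (F4) with $h=-2a$, then (F1), and let $\eta\to0$. W.h.p., $H_0\le2a+o(1)$ for all $X$. In Case 1, this gives $H_0\le2\lambda_*\tilde\sigma+o(1)$.

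*Case 2: $a>\lambda_*\tilde\sigma$.* Put

$$\delta_{ij}=\sqrt{1-r_ir_j}=\sqrt{z_i^2+z_j^2-z_i^2z_j^2}\le(1-\tilde Q_{ij})^{1/2}.$$

For the empirical law of the $z_i$, the quantity in Lemma 7 satisfies $u\le\tilde\sigma/a<1/\lambda_*$. By Proposition 1, $u^2\le1.785$ for large $n$.

Let $y_i=1-z_i$. Since $r_i=y_i(1+z_i)$ and $\delta_{ij}\ge\max(z_i,z_j)$,

$$J_{ij}:=\frac{2\lambda_*}{1+(1-\tilde Q_{ij})^{1/2}}\le\lambda_*\Big(1+\frac{r_ir_j}{(1+\delta_{ij})^2}\Big)\le\lambda_*(1+y_iy_j).$$

Lemma 7 now gives $\operatorname{avg}J_{ij}^4\le\lambda_*^4u^4\le1$.

Although $J$ depends on $X$, it is a uniformly continuous function of $n$ points in the unit ball of $\mathbb R^k$. The matrices $J$ arising in Case 2 therefore contain an entrywise $\eta$-net of size $e^{C_{k,\eta}n}$. Since $d\to\infty$, Lemma 5 holds simultaneously on this net. Using $\operatorname{avg}J_{ij}\tilde Q_{ij}=2\lambda_*(1-\tilde\sigma)$, $J_{ij}\le2$ and (12), and letting $\eta\to0$, we get

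$$H_0\le2\lambda_*-\operatorname{avg}J_{ij}Q_{ij}+o(1)\le2\lambda_*\tilde\sigma+2k^{-1/2}+o(1).$$

Combine the two cases with (12) and let $k\to\infty$. ∎

**Proof of Theorem 1.** By (F1), $H(X^*)=o(1)$ w.h.p. Lemmas 1, 3 and 8, together with (F1), give w.h.p.

$$\hat f=2\lambda\sigma-H+o(1)\ge2(\lambda-\lambda_*)\sigma-o(1),\qquad\max H=2\lambda_*+o(1).\tag{13}$$

For (a), Proposition 1 gives $\lambda\ge1/\sqrt2+\varepsilon$. Lemmas 1 and 2 then yield $\hat f\ge\varepsilon\sigma$ when $\sigma\le\sigma_0$, and (13) yields it when $\sigma\ge\sigma_0$. This proves (4).

For (b), Jensen's inequality gives $\sigma\le(1-\operatorname{ov}^2)^{1/2}\le1$. Evaluating $\hat f$ at a maximizer of $H$ shows that $\min\hat f\le2(\lambda-\lambda_*)+o(1)$. By (13), every minimizer satisfies $2(\lambda_*-\lambda)(1-\sigma)\le o(1)$. Hence $\sigma\to1$ and $\operatorname{ov}\to0$. ∎

**Proof of Proposition 2.** Least squares maximizes $\sum_{\mathcal A}Q_{ij}+\sum_{\mathcal B}x_{ij}$. By the spectral bound on $\mathcal A$, this equals $\frac12n\sqrt D\,(\lambda\operatorname{ov}^2+H+o(1))$. So every optimizer satisfies $H+\lambda\operatorname{ov}^2\ge2\lambda_*-o(1)$. On the other hand, (10) and Lemma 3 give $H+\operatorname{ov}^2\le2\lambda_*+o(1)$. Subtracting yields $(1-\lambda)\operatorname{ov}^2=o(1)$. ∎
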